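# Last-Iterate Convergence of Counterfactual Regret Minimization under Sampling, Alternation and Delay: A Sharp Threshold at Half Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual regret minimization (CFR) with predictive or discounted regret matching⁺ converges in the last iterate in perturbed regularized extensive-form games, whatever the step size and initialization. This guarantee assumes exact counterfactual values and simultaneous updates, whereas practical solvers alternate and large games require sampling. We remove both assumptions. If the total discount is finite and the prediction weight $p$ is at most $1/2$, the last iterate converges almost surely under any combination of bounded zero-mean noise, vanishing bias, alternation and bounded delay. The strategy space need not be perturbed, and nothing is tuned to the noise or the delay. This covers Monte Carlo and alternating CFR⁺ and DCFR⁺. The threshold is sharp: for every $p\in(1/2,1]$, noise alone or delay alone can prevent convergence. Persistent unbiased noise, as produced by outcome sampling with shifted payoffs, restores the guarantee for all $p\le1$ and makes a finite total discount unnecessary. For every DCFR exponent $\alpha>0$, the squared distance of the last iterate to the equilibrium is then $O(t^{-\min\{\alpha,1\}/2}\log t)$ almost surely, and the exponent is exact.

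## 1 Introduction

CFR (Zinkevich et al., 2007) guarantees convergence of its average strategy. The reward-transformation (RT) framework adds a strongly convex penalty to the game so that the current strategy can converge as well. Meng et al. (2025) proved that CFR⁺ does so when every action has probability at least $\gamma>0$. Anonymous (2026, Theorem 1) extended this to prediction weights $p\in\{0,1\}$ and to discounts $d_t$ with $\sum_t(1-d_t)<\infty$. We refer to the latter result as the *exact-feedback theorem*.

That theorem requires every information set to receive the exact values of the current profile. It therefore excludes Monte Carlo CFR (Lanctot et al., 2009). It also excludes the alternating updates of the RT protocol, as its authors point out. Its proof shows that the squared distances to the equilibrium are summable, which is false under persistent noise (Theorem 2), so a different argument is needed.

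The difficulty is that regret matching⁺ chooses its own step sizes. The effective step at an information set is the inverse norm of its accumulated regrets. Under sampling, some norms grow like $\sqrt t$, some grow arbitrarily slowly, and some stay bounded. Their order is random and can keep changing. We handle all these time scales by examining, at a given time, only the slowest learner that is still far from equilibrium.

**Contributions.**

- For $p\le1/2$ and finite total discount, we prove almost sure last-iterate convergence under sampling, vanishing bias, alternation and bounded delay, including when $\gamma=0$ (Theorem 1).
- Under persistent noise we determine the last-iterate rate up to a logarithm, for all $p\le1$ and all DCFR exponents $\alpha>0$ (Theorem 2). The exact-feedback theorem needs $\alpha>1$ and gives no last-iterate rate.
- We show that $1/2$ is the exact threshold in Theorem 1, separately for noise and for delay (Theorem 3).

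We also record a variance-dependent bound whose noiseless case is the exact-feedback theorem (Proposition 1).

## 2 Related work

**Regret matching and its last iterate.** The closest results are those of Meng et al. (2025) and Anonymous (2026), from which we take the algorithm family and the weighting of local regrets by equilibrium reach. Ren et al. (2025) obtain best-iterate rates in the RT framework. Zhang et al. (2025) interpret the regret norm as an inverse step size and modify predictive regret matching⁺ to keep it nondecreasing. Sullins & Kash (2026) and Li & Huang (2026) analyze the iterates of that modification. These convergence results use exact feedback.

**Alternation and partial prediction.** Burch et al. (2019) analyze the average strategy of alternating CFR⁺. Meng et al. (2026) propose prediction weights below one. For $p=1/2$, Nguyen et al. (2026) prove last-iterate convergence under exact alternating updates in matrix games, using a nondecreasing corrected squared norm. We borrow that idea in Lemma 2, where we adapt it to discounting and use it to control the noise.

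**Noisy feedback.** Mertikopoulos & Zhou (2019) prove almost sure convergence of dual averaging in variationally stable games with prescribed step sizes. Hsieh et al. (2022) treat optimistic gradient methods, and Masaka et al. (2025) study payoff-perturbed follow-the-regularized-leader under sampling. Freezing slow variables while fast ones settle is classical (Borkar, 1997), but there the separation of scales is imposed by design. We know of no earlier almost sure last-iterate guarantee for Monte Carlo CFR⁺ in regularized games.

## 3 Preliminaries

**Extensive-form games.** We consider finite two-player zero-sum games with perfect recall. Every information set (infoset) $I$ has an action set $A(I)$ of size between $2$ and $A_{\max}$, and chance moves have positive probabilities. Fix $0\le\gamma<1/A_{\max}$. A profile $\sigma$ assigns a distribution $\sigma(I)$ to each infoset, and the strategy played there is
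$$\bar\sigma(I)=(1-\gamma|A(I)|)\,\sigma(I)+\gamma\mathbf 1 .$$
Its sequence form is $x=(x_0,x_1)\in\mathcal X_0^\gamma\times\mathcal X_1^\gamma$. We write $x(I)$ for the weight of the parent sequence of $I$. Unmarked norms are Euclidean.

**Regularized games.** Given a payoff matrix $A$, a weight $\mu>0$ and a reference profile $r$, the regularized game is
$$\min_{x_0\in\mathcal X_0^\gamma}\max_{x_1\in\mathcal X_1^\gamma}\ x_0^\top Ax_1+\tfrac\mu2\|x_0-r_0\|^2-\tfrac\mu2\|x_1-r_1\|^2. \tag{1}$$
It has a unique equilibrium $x^*$, and we fix a profile $\sigma^*$ that induces it. An infoset is *reached* if $x^*(I)>0$. When $\gamma>0$, all infosets are reached.

The losses are $\ell_0^x=Ax_1+\mu(x_0-r_0)$ and $\ell_1^x=-A^\top x_0+\mu(x_1-r_1)$. With $C(I,a)$ the infosets of the same player that directly follow $(I,a)$, the counterfactual values are
$$v^\sigma(I,a)=-\ell^x(I,a)+\sum_{J\in C(I,a)}\langle v^\sigma(J),\bar\sigma(J)\rangle. \tag{2}$$
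They are polynomials in $\sigma$, so they are bounded and Lipschitz in $\sigma$.

## 4 Predictive discounted regret matching⁺ with inexact feedback

Let $\mathrm{nrm}(\theta)=\theta/\|\theta\|_1$, with $\mathrm{nrm}(0)$ uniform. The PDRM⁺ learner at an infoset has a step size $\eta>0$, an initialization $\theta^1\ge0$, an initial prediction $m^0$, discounts $d_t\in(0,1]$ and a prediction weight $p\in[0,1]$. In round $t$ it selects $\sigma^t$, receives an estimate $\hat v^t$ of its values, and updates:
$$\tilde\theta^t=[d_t\theta^t+\eta p\,m^{t-1}]_+,\qquad \sigma^t=\mathrm{nrm}(\tilde\theta^t), \tag{3}$$
$$m^t=\hat v^t-\langle\hat v^t,\sigma^t\rangle\mathbf 1,\qquad \theta^{t+1}=[d_t\theta^t+\eta m^t]_+. \tag{4}$$
With $d_t\equiv1$, the weights $p=0$ and $p=1$ give CFR⁺ (Tammelin, 2014) and PCFR⁺ (Farina et al., 2021). The DCFR schedule $d_t=t^\alpha/(t^\alpha+1)$ gives DCFR⁺ and PDCFR⁺ (Brown & Sandholm, 2019; Xu et al., 2024). Dividing $\theta$ by $\eta$ does not change the play, so we set $\eta=1$.

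**Feedback.** Write $v^t=v^{\sigma^t}$ for the exact values and $e_t=\|x^t-x^*\|$. At infoset $I$, let $\mathbb E_t$ condition on everything drawn before $\hat v^t(I)$.

**Assumption 1 (inexact feedback).** *The estimates are bounded by a constant. There are constants $L,\tau\ge0$ and random $\beta_t\to0$ such that, almost surely, for all $I$ and $t$,*
$$\|\mathbb E_t\hat v^t(I)-v^t(I)\|\le\beta_t+L\max_{|u-t|\le\tau}\|\sigma^u-\sigma^t\|. \tag{5}$$

We call the feedback *unbiased* if $\beta_t\equiv0$ and $\tau=0$. Assumption 1 allows any combination of the following.

- Chance, external or outcome sampling with bounded importance weights. The penalty term may be computed exactly or sampled.
- Alternation, in which player 1 evaluates $(\sigma_0^{t+1},\sigma_1^t)$. Here $\tau=1$.
- Values computed from local strategies that are up to $\tau$ rounds old, with delays that vary arbitrarily over rounds and infosets.
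- Errors that tend to zero at any speed, such as those caused by a reference $r^t\to r$.

## 5 Analysis

**Last-iterate convergence.** The discount condition is that of the exact-feedback theorem.

**Assumption 2 (finite total discount).** $\sum_t(1-d_t)<\infty$.

**Theorem 1 (almost sure last-iterate convergence).** *Consider any game (1) under Assumption 1. Let every infoset run PDRM⁺ with its own step size, initialization and initial prediction, its own weight $p\le1/2$, and its own discounts satisfying Assumption 2. Then almost surely $x^t\to x^*$, and $\sigma^t(I)\to\sigma^*(I)$ at every reached infoset.*

The proof (Appendix A.2) has three steps.

*Step 1: every learner slows down.* On every sample path, either the regret norm of a learner diverges or its updates vanish. In both cases $\sigma^{t+1}-\sigma^t\to0$, so delay and alternation become a vanishing bias. The squared norm also bounds the variance that the learner has absorbed.

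*Step 2: learners with diverging norms converge.* Otherwise take the one of largest norm $N$ that is far from equilibrium, and look back over $KN$ rounds. Much slower learners stay near equilibrium throughout this window. The others share a potential of size $O(N)$ that must fall by $\Omega(KN)$, which is impossible for large $K$. The noise enters through $\log N$ instead of $\log t$, so $N$ may grow arbitrarily slowly.

*Step 3: the remaining learners follow.* Their instantaneous regret against $\sigma^*$ is asymptotically nonpositive, and strong monotonicity finishes the proof.

**A rate under persistent noise.** When the noise never dies out, all learners run on one time scale.

**Assumption 3 (persistent noise).** *There is $c_0>0$ with $\mathbb E_t\|[m^t(I)]_+\|^2\ge c_0$ for all $I$ and $t$.*

**Theorem 2 (last-iterate rate).** *Let all infosets use a weight $p\in[0,1]$ and the DCFR schedule with exponent $\alpha\in(0,\infty]$, where $\alpha=\infty$ means $d_t\equiv1$. Put $\kappa=\min\{\alpha,1\}$. Suppose Assumptions 1 and 3 hold with $\beta_t\equiv0$, and that $\tau=0$ or $p<1/2$. Then for all step sizes and initializations, almost surely,*
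$$\|x^t-x^*\|^2=O(t^{-\kappa/2}\log t).$$
*If $\sigma^*$ is fully mixed, then also $\sum_{t\le T}\|x^t-x^*\|^2=\Omega(T^{1-\kappa/2})$ almost surely, so the exponent cannot be improved. The constants may depend on the sample path.*

**Remark 1 (bandit self-play).** Let $\gamma>0$ and let the players play one episode per round. Each adds a constant to its payoff so that the result $u$ always exceeds $4\mu n$, where $n$ is the number of sequences. It estimates the payoff part of $v^t(I,a)$ by $u/x^t(I,a)$ on its own trajectory and by $0$ elsewhere. It computes the penalty part, whose size is at most $\mu n$, from its own strategy. This estimate is bounded, and it is unbiased up to a multiple of $\mathbf 1$ that cancels in (4). An action with $\sigma^t(I,a)\le1/2$ is sampled with probability bounded below, and then has regret at least $u/2-2\mu n>0$. So Theorem 2 applies, also to PCFR⁺ and PDCFR⁺.

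Noise that dies out quickly can be handled by a direct adaptation of the exact-feedback proof.

**Proposition 1 (small noise).** *Let $\gamma>0$, and let all infosets share a weight $p\in\{0,1\}$ and discounts satisfying Assumption 2. Suppose the feedback is unbiased and $\mathbb E\|\hat v^t(I)-v^t(I)\|^2\le L'\,\mathbb Ee_t^2+s_t$ for constants $L',s_t\ge0$. Then $\mathbb E\sum_{t\le T}e_t^2=O\big((1+\sum_{t\le T}s_t)^{1/2}\big)$. In particular, $\sum_te_t^2<\infty$ almost surely if $\sum_ts_t<\infty$.*

**The prediction threshold.** Without truncation or discounting, one round changes $\|\theta\|^2$ by $\|m^t\|^2-2p\langle m^t,m^{t-1}\rangle$. For slowly varying regrets this is close to $(1-2p)\|m^t\|^2$. When $p>1/2$, a slowly varying signal can therefore keep the effective step size large forever.

**Theorem 3 (sharpness).** *Let $p\in(1/2,1]$, $d_t\equiv1$, $\mu=1$ and $\gamma\in[0,1/2)$.*

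*(a) In regularized matching pennies there is bounded unbiased feedback under which $x^t\not\to x^*$, for every initialization and every realization of the noise.*

*(b) There are a $2\times2$ game, an initialization and a bounded sequence of delays for which $x^t\not\to x^*$, although every value vector received is the exact value vector of a profile played so far.*

Thus undiscounted PDRM⁺ converges in all games (1) under all feedback satisfying Assumption 1 if and only if $p\le1/2$. The noise in (a) is intermittent and depends on the learner's state. We do not claim that a standard sampling scheme produces it.

## 6 Conclusion

Parameter-free last-iterate convergence survives sampling, vanishing bias, alternation and bounded delay up to half prediction, and no further in general. Full prediction still converges under unbiased noise that is persistent or sufficiently small. Our results are theoretical and concern one regularized game. They leave open whether full prediction converges under plain alternation with exact values.

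## A Proofs

The letters $c$ and $C$ denote positive quantities that do not depend on time, and $\asymp$ means equality up to such factors. At a fixed infoset, whose name we often omit, put
$$n_t=\|\theta^t\|,\qquad D^t=\theta^{t+1}-d_t\theta^t,\qquad \pi^t=\tilde\theta^t-d_t\theta^t,$$
$$R_t=\langle v^t,\sigma^*-\sigma^t\rangle,\qquad \Phi_t=\|\sigma^*\|\,n_t-\langle\theta^t,\sigma^*\rangle\ge0.$$
Since $D_a^t=\max\{m_a^t,-d_t\theta_a^t\}$, we have $D^t\ge m^t$ and $\|[m^t]_+\|\le\|D^t\|\le\|m^t\|\le C$. Also $D^t\le\theta^{t+1}$ and $\langle m^t,\tilde\theta^t\rangle=0$. We use three further facts.

**(F1)** With $\zeta_I=(1-\gamma|A(I)|)\,x^*(I)$,
$$\sum_I\zeta_IR_t(I)=\langle\ell^{x^t},x^t-x^*\rangle=\mu e_t^2+\langle\ell^{x^*},x^t-x^*\rangle\ge\mu e_t^2.$$
The first equality is the CFR decomposition (Meng et al., 2025, Lemma 4.3). The second holds because the bilinear terms cancel. The inequality is the equilibrium condition, and it is an equality when $\sigma^*$ is fully mixed.

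**(F2)** $e_t\asymp\sum_{I\text{ reached}}\|\sigma^t(I)-\sigma^*(I)\|$. Both directions follow from the identity
$$x(I,a)-x^*(I,a)=\bar\sigma(I,a)\,(x(I)-x^*(I))+\zeta_I\,(\sigma(I,a)-\sigma^*(I,a)),$$
the upper bound on $e_t$ by induction from the root.

**(F3)** $\Phi_t\asymp n_t\|\mathrm{nrm}(\theta^t)-\sigma^*\|^2$. Indeed, for $\theta^t\ne0$ we have $\Phi_t=\frac12\|\sigma^*\|\,n_t\,\big\|\theta^t/n_t-\sigma^*/\|\sigma^*\|\big\|^2$, and radial projection from the simplex to the sphere is bi-Lipschitz.

### A.1 Three lemmas

**Lemma 1 (one round).** *Let $p\in[0,1]$ and $t\ge2$.*

*(i) $\pi_a^t=c_aD_a^{t-1}$ for some $c_a\in[0,p]$, and $\pi^t\ge pD^{t-1}$. If $\theta_a^t=0$, then $\tilde\theta_a^t=0$.*

*(ii) If $\theta^t\ne0$, some action has $\theta_a^{t+1}>0$ and $D_a^t\ge0$. In particular $\theta^{t+1}\ne0$ and $\tilde\theta^{t+1}\ne0$.*

*(iii) $\|[m^t]_+\|^2\le n_{t+1}^2-d_t^2n_t^2+2\langle\pi^t,m^t\rangle\le\|m^t\|^2$. In particular $n_t^2=O(t)$.*

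*(iv) With $\nu_t=|n_{t+1}-d_tn_t|\le\|D^t\|$, we have $\langle D^t,\sigma^*\rangle\le\Phi_t-\Phi_{t+1}+\nu_t$.*

*(v) If $d_t\ge1/2$ and $\theta^t\ne0$, then $\nu_t\le C/n_t$ and*
$$\|\sigma^t-\mathrm{nrm}(\theta^t)\|+\|\mathrm{nrm}(\theta^{t+1})-\mathrm{nrm}(\theta^t)\|\le C(\|D^{t-1}\|+\|D^t\|)/n_t.$$

*Proof.* (i) If $\theta_a^t>0$, then $D_a^{t-1}=m_a^{t-1}$ and $\pi_a^t=\max\{pD_a^{t-1},-d_t\theta_a^t\}$. Otherwise $m_a^{t-1}\le D_a^{t-1}\le0$ and $\pi_a^t=0$.

(ii) Any action with $m_a^t>0$ qualifies. If there is none, $m^t$ vanishes on the support of $\sigma^t$. By (i), that support meets the support of $\theta^t$, and any action in both qualifies.

(iii) For $b\ge0$ we have $[m]_+^2\le[b+m]_+^2-b^2-2bm\le m^2$. Sum this with $b=d_t\theta_a^t$ and use $\langle d_t\theta^t,m^t\rangle=-\langle\pi^t,m^t\rangle$.

(iv) Use $\Phi_{t+1}-d_t\Phi_t=\|\sigma^*\|(n_{t+1}-d_tn_t)-\langle D^t,\sigma^*\rangle$.

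(v) Part (iii) gives $|n_{t+1}^2-d_t^2n_t^2|\le C$, hence the first claim. For the second, apply $\|\mathrm{nrm}(u)-\mathrm{nrm}(u')\|_1\le2\|u-u'\|_1/\|u\|_1$ with $u=d_t\theta^t$. □

**Lemma 2 (dichotomy).** *Let $p\le1/2$, let Assumption 2 hold, and put $w_t=\|D^t-D^{t-1}\|^2$. For every bounded sequence of estimates,*
$$\sum_{2\le u<t}w_u\le C(1+n_t^2). \tag{6}$$
*Moreover, either $n_t\to\infty$, or $n_t$ is bounded and $D^t\to0$. In both cases $\nu_t\to0$ and $\sigma^{t+1}-\sigma^t\to0$.*

*Proof.* Put $q_a^t=(\theta_a^t)^2-\frac12(D_a^{t-1})^2$ and $\epsilon_t=1-d_t^2$. Fix $a$, and abbreviate $D=D_a^t$ and $D'=D_a^{t-1}$. Since $d_t\theta_a^t=\tilde\theta_a^t-c_aD'$,
$$q_a^{t+1}-q_a^t=-\epsilon_t(\theta_a^t)^2+2\tilde\theta_a^tD+\big(\tfrac12D^2+\tfrac12D'^2-2c_aDD'\big).$$
The bracket is affine in $c_a$. It is at least $\frac14(D-D')^2$ at both $c_a=0$ and $c_a=\frac12$. Hence
$$q_a^{t+1}\ge q_a^t-\epsilon_t(\theta_a^t)^2+2\tilde\theta_a^tm_a^t+\tfrac14(D-D')^2. \tag{7}$$

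Let $Q_t=\sum_aq_a^t=n_t^2-O(1)$, and let $\lambda_t=\prod_{u<t}d_u$, which decreases to a positive limit. Summing (7) over $a$ gives $Q_{t+1}\ge d_t^2Q_t+w_t/4-C\epsilon_t$, and so
$$Q_{t+1}/\lambda_{t+1}^2\ge Q_t/\lambda_t^2+w_t/4-C\epsilon_t.$$
As $\sum_t\epsilon_t<\infty$, this proves (6) and shows that $Q_t$ has a limit in $(-\infty,\infty]$. If the limit is infinite, then $n_t\to\infty$ and Lemma 1(v) gives the remaining claims.

Otherwise $n_t$ is bounded, and $w_t\to0$ by (6). For each fixed $j$ we then have $jD^t=\theta^{t+j}-\theta^t+o(1)$. Since $j$ is arbitrary, $D^t\to0$, and hence $\nu_t\to0$. If $\theta^t=0$ for all $t\ge2$, the play is constant from round 2 on. Otherwise $\theta^t\ne0$ for all large $t$, and by Lemma 1(v) it remains to prove $\liminf_tn_t>0$.

Once $\epsilon_t\le1/100$, we claim that
$$[q_a^{t+1}]_+\ge(1-4\epsilon_t)[q_a^t]_++2\tilde\theta_a^tm_a^t. \tag{8}$$
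Recall that $D'\le\theta_a^t$. There are three cases.

- Suppose $q_a^t\le0$. The claim is trivial if $m_a^t\le0$. Otherwise note that $D'\le0$, so $\tilde\theta_a^t\le d_t\theta_a^t$. Then $q_a^{t+1}=(d_t\theta_a^t+m_a^t)^2-\frac12(m_a^t)^2\ge2\tilde\theta_a^tm_a^t$.
- Suppose $q_a^t>0$ and $D'\ge-1.2\,\theta_a^t$. Then $(\theta_a^t)^2\le4q_a^t$, and (7) gives (8).
- Suppose $q_a^t>0$ and $D'<-1.2\,\theta_a^t$. Since $D\ge-\theta_a^t$, we have $\frac14(D-D')^2\ge(\theta_a^t)^2/100$, and (7) again gives (8).

Thus $\bar Q_t=\sum_a[q_a^t]_+$ satisfies $\bar Q_{t+1}\ge(1-4\epsilon_t)\bar Q_t$. It is positive for large $t$ by Lemma 1(ii). Therefore $n_t^2\ge\bar Q_t$ stays bounded away from zero. □

The last lemma uses standard exponential supermartingales (Freedman, 1975).

**Lemma 3 (martingale windows).** *(i) Let $M_t$ be a martingale with bounded increments, and let $V_t=\sum_{u<t}\mathbb E_u(M_{u+1}-M_u)^2$. Almost surely, for every $\varepsilon>0$ there is $Z<\infty$ such that*
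$$|M_t-M_s|\le\varepsilon(V_t-V_s)+Z\log(2+V_s)\qquad\text{for all }s\le t.$$
*(ii) If $w_t\ge0$ is bounded and determined by the end of round $t$, then almost surely $\sum_{u<t}\mathbb E_uw_u\le2\sum_{u<t}w_u+O(1)$.*

*Proof.* (i) It suffices to treat small rational $\varepsilon$. Since $e^y\le1+y+y^2$ for $|y|\le1$, both processes $\exp(\pm\varepsilon M_t-\varepsilon^2V_t)$ are supermartingales. For integers $k\ge0$, let $T_k=\min\{t:V_t\ge k\}$ and
$$Y_k=\sup_{t\ge T_k}\big(|M_t-M_{T_k}|-\varepsilon(V_t-V_{T_k})\big),$$
with $Y_k=0$ if $T_k=\infty$. The maximal inequality gives $\Pr(Y_k>y)\le2e^{-\varepsilon y}$. By Borel–Cantelli, $\sup_kY_k/\log(2+k)<\infty$ almost surely. For $k=\lfloor V_s\rfloor$ we have $T_k\le s$ and $V_s-V_{T_k}\le1$. Hence $|M_t-M_s|\le\varepsilon(V_t-V_s+2)+2Y_k$.

(ii) Rescale so that $w_t\le1$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_{u<t}(\frac12\mathbb E_uw_u-w_u)$ is a nonnegative supermartingale. It is therefore almost surely bounded. □

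### A.2 Proof of Theorem 1

**Step 1 (a local inequality).** Lemma 2 applies at every infoset, so the right side of (5) tends to zero. At a reached infoset, let $M_t$ be the martingale with increments $\langle D^t-\mathbb E_tD^t,\sigma^*\rangle$ for $t\ge2$. We have
$$R_t=\mathbb E_t\langle m^t,\sigma^*\rangle+o(1)\le\mathbb E_t\langle D^t,\sigma^*\rangle+o(1).$$
With Lemma 1(iv) and $\nu_t\to0$, this gives
$$R_t\le\langle D^t,\sigma^*\rangle-(M_{t+1}-M_t)+o(1)\le\Phi_t-\Phi_{t+1}-(M_{t+1}-M_t)+o(1). \tag{9}$$
Since $D^{t-1}$ is known before round $t$, the conditional variance of the increment of $M$ is at most $\mathbb E_tw_t$. Lemma 3(ii) and (6) then give
$$V_t=O(1+n_t^2). \tag{10}$$
A martingale with bounded increments converges almost surely on the event $\{V_\infty<\infty\}$. Fix a sample path on which this fact, Lemma 3(i), (9) and (10) hold at every reached infoset. The rest of the proof is deterministic and involves only reached infosets.

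**Step 2 (diverging norms).** Let $\mathcal U$ be the set of reached infosets with $n_t\to\infty$. Suppose that $\sigma^t(J)\not\to\sigma^*(J)$ for some $J\in\mathcal U$. Then there are times $t_j\to\infty$ along which $\sigma^{t_j}$ converges and the set
$$\mathcal B=\{J\in\mathcal U:\lim_j\sigma^{t_j}(J)\ne\sigma^*(J)\}$$
is nonempty. Pass to a subsequence on which one $I\in\mathcal B$ has the largest norm in $\mathcal B$ at every $t_j$, and put $N_j=\lceil n_{t_j}(I)\rceil\to\infty$. Pass to a further subsequence on which every ratio $n_{t_j}(J)/N_j$ converges in $[0,\infty]$. Call $J$ *slow* if its limit is infinite. Slow infosets lie in $\mathcal U\setminus\mathcal B$.

Fix an integer $K$ and consider the window $W_j=[t_j-KN_j,t_j]$. Its left end tends to infinity because $N_j=O(\sqrt{t_j})$. All $o(\cdot)$ terms below refer to $j\to\infty$ and are uniform on $W_j$. Since $\nu_t\to0$ and the product of the discounts over $W_j$ tends to one,
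$$n_t(J)=(1+o(1))\,n_{t_j}(J)+o(N_j)\qquad(t\in W_j). \tag{11}$$

If $J$ is slow, Lemma 1(v) and (11) show that its strategy moves by $O(KN_j/n_{t_j}(J))=o(1)$ over the window. As $J\notin\mathcal B$, it follows that $\sigma^t(J)=\sigma^*(J)+o(1)$, and hence $R_t(J)=o(1)$, on $W_j$.

If $J$ is not slow, (10) and (11) give $V_s(J)=O(N_j^2)$ on $W_j$. For $s\le s'$ in $W_j$ and every $\varepsilon>0$, Lemma 3(i) bounds $|M_{s'}(J)-M_s(J)|$ by $\varepsilon CKN_j+O(\log N_j)$. This difference is therefore $o(N_j)$.

Define $\Psi_t=N_j^{-1}\sum_{J\text{ not slow}}\zeta_J\Phi_t(J)$. Combining (F1), (9) and the last two paragraphs gives
$$\frac\mu{N_j}\sum_{t=s}^{s'-1}e_t^2\le\Psi_s-\Psi_{s'}+o(1)\qquad(s\le s'\text{ in }W_j). \tag{12}$$

Infosets with bounded norm contribute $o(1)$ to $\Psi_t$. For those in $\mathcal U$ we have $\mathrm{nrm}(\theta^t)=\sigma^t+o(1)$. By (F2), (F3), (11) and $I\in\mathcal B$, there are $c_1,C_1>0$, independent of $K$, such that
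$$\Psi_t\le C_1e_t^2+o(1)\quad(t\in W_j),\qquad \Psi_{t_j}\ge c_1-o(1). \tag{13}$$
Taking $s'=t_j$ in (12) shows that $\Psi_s\ge c_1-o(1)$ on the whole window. By (13), $e_s^2\ge c_1/C_1-o(1)$ there. Now apply (12) to the whole window and let $j\to\infty$:
$$\mu Kc_1/C_1\le C_1\sup_te_t^2.$$
This is false for large $K$. Hence $\sigma^t(J)\to\sigma^*(J)$, and so $R_t(J)\to0$, for every $J\in\mathcal U$.

**Step 3 (bounded norms).** At a reached infoset outside $\mathcal U$, Lemma 2 gives $D^t\to0$, and (10) gives $V_\infty<\infty$. Thus $M_t$ converges, and the first inequality in (9) yields $\limsup_tR_t\le0$. Together with Step 2, (F1) gives $e_t\to0$. The behavioral statement follows from (F2). □

### A.3 Proof of Theorem 2

**Step 1 ($n_t^2\asymp t^\kappa$ for large $t$, at every infoset).** Lemma 1(iii) gives $n_{t+1}^2\le d_tn_t^2+C$. Hence $n_t^2=O(t)$. For finite $\alpha$, induction also gives $n_t^2\le C'(1+t^\alpha)$, because $d_t(1+t^\alpha)=t^\alpha$. This proves the upper bound.

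For the lower bound, let $W_T$ consist of the $\lfloor T^\kappa/2\rfloor$ rounds before $T$. The total discount over $W_T$ is $O(1)$. So the weights $\omega_t=\prod_{t<u<T}d_u^2$ are nondecreasing in $t$ and lie in $[c,1]$ on $W_T$. Telescoping gives
$$n_T^2\ge\sum_{t\in W_T}\omega_t\,(n_{t+1}^2-d_t^2n_t^2). \tag{14}$$
By Azuma's inequality and Borel–Cantelli, sums over $W_T$ of a bounded martingale difference sequence, with weights $1$ or $\omega_t$, are almost surely $o(T^\kappa)$. Assumption 3 therefore gives, for large $T$,
$$\sum_{t\in W_T}\omega_t\|[m^t]_+\|^2\ge cT^\kappa. \tag{15}$$

*Case $p<1/2$.* From $\langle\tilde\theta^t,D^t\rangle\ge0$ and Lemma 1(i),
$$n_{t+1}^2-d_t^2n_t^2\ge\|D^t\|^2-2\langle\pi^t,D^t\rangle\ge(1-p)\|D^t\|^2-p\|D^{t-1}\|^2.$$
The weights have total variation at most one. So (14) gives $n_T^2\ge(1-2p)\sum_{W_T}\omega_t\|D^t\|^2-O(1)$, and (15) proves the lower bound.

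*Case $\tau=0$.* Call a sequence *negligible* if the sum of its norms over $W_T$ is $o(T^\kappa)$. For every action,
$$\sum_{t\in W_T}m_a^t\le\sum_{t\in W_T}D_a^t\le n_T+\sum_{t\in W_T}(1-d_t)n_t=O(T^{\kappa/2}).$$
The feedback is unbiased, so the exact regrets satisfy
$$\sum_{t\in W_T}\big(v_a^t-\langle v^t,\sigma^t\rangle\big)\le o(T^\kappa). \tag{16}$$
By (F1), $e_t^2$ is negligible. By Cauchy–Schwarz, so is $e_t$.

Define best-response values $v^*$ by (2) with the losses $\ell^{x^*}$, replacing each inner product by its maximum $U^*(J)$ over $\sigma(J)$. Let $g_a=\max_bv_b^*-v_a^*\ge0$ be the gaps at a given infoset. We show from the leaves upward that $v^t-v^*$ and $\langle g,\sigma^t\rangle$ are negligible at every infoset.

If $v^t-v^*$ is negligible at $I$, then (16) for an action with $g_a=0$ shows that the nonnegative sequence $\langle g,\sigma^t\rangle$ is negligible. Hence so is
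$$\langle v^t,\bar\sigma^t\rangle-U^*(I)=\langle v^t-v^*,\bar\sigma^t\rangle-(1-\gamma|A(I)|)\langle g,\sigma^t\rangle.$$
Since $\ell^{x^t}-\ell^{x^*}=O(e_t)$, recursion (2) both starts and continues the induction.

It follows that $\mathbb E_tm^t+g$ is negligible. The vector $\pi^t$ is bounded and known before round $t$, so
$$-\sum_{W_T}\omega_t\langle\pi^t,m^t\rangle=\sum_{W_T}\omega_t\langle\pi^t,g\rangle+o(T^\kappa)\ge p\sum_{W_T}\omega_t\langle\theta^t-\theta^{t-1},g\rangle-o(T^\kappa).$$
The inequality uses $\pi^t\ge pD^{t-1}\ge p(\theta^t-\theta^{t-1})$. By summation by parts, the last sum is $O(T^{\kappa/2})$. Lemma 1(iii), (14) and (15) now give $n_T^2\ge cT^\kappa$.

**Step 2 (upper bound).** By Step 1 and Lemma 1(v), every strategy moves by $O(t^{-\kappa/2})$ per round. The bias in (5) is therefore $O(t^{-\kappa/2})$. At a reached infoset,
$$\langle m^t,\sigma^*\rangle=R_t+\langle\hat v^t-\mathbb E_t\hat v^t,\sigma^*-\sigma^t\rangle+O(t^{-\kappa/2}e_t). \tag{17}$$
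By (F2), the martingale term has conditional variance at most $Ce_t^2$. Let $\Gamma_t=\sum_I\zeta_I\Phi_t(I)$. Combine (17) with (F1), Lemma 1(iv) and (v), and Lemma 3(i) for a small $\varepsilon$. For some $t_0$ and all $t_0\le s\le T$, this gives
$$\Gamma_T\le\Gamma_s+\sum_{t=s}^{T-1}\Big(Ct^{-\kappa/2}-\frac\mu2e_t^2\Big)+C\log T. \tag{18}$$

By (F2), (F3) and Lemma 1(v), we have $1+\Gamma_t\asymp1+t^{\kappa/2}e_t^2$. So there is $C_2\ge\Gamma_{t_0}$ such that the summand in (18) is negative whenever $\Gamma_t>C_2$. Let $s$ be the last time in $[t_0,T]$ with $\Gamma_s\le C_2$. Then (18) gives $\Gamma_T=O(\log T)$, and hence $e_T^2=O(T^{-\kappa/2}\log T)$.

**Step 3 (lower bound).** If $\sigma^*$ is fully mixed, all coordinates of $\theta^t$ diverge, so $m^t=D^t$ eventually. By Step 1, for large $T$,
$$\sum_{t<T}\langle m^t,\sigma^*\rangle=\langle\theta^T,\sigma^*\rangle+\sum_{t<T}(1-d_t)\langle\theta^t,\sigma^*\rangle-O(1)\ge cT^{1-\kappa/2}.$$
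The first term supplies this bound when $\alpha\ge1$, and the second when $\alpha<1$. On the other hand, (17), equality in (F1) and Lemma 3(i) bound the $\zeta$-weighted sum of the left sides by
$$C\sum_{t<T}(e_t^2+t^{-\kappa})+O(\log T).$$
Since $\sum_{t<T}t^{-\kappa}=o(T^{1-\kappa/2})$, the claim follows. □

### A.4 Proof of Proposition 1

Let $m^*$ be the exact regret vector at $\sigma^*$. For $\gamma>0$ it is nonpositive (Meng et al., 2025, Lemma 4.4). For $h\in(0,1]$, put
$$P_t=\tfrac12\|h\theta^t-\lambda_t\sigma^*\|^2-(1-p)h^2\langle m^*,\theta^t\rangle\ge0,\qquad\lambda_t=\prod_{u<t}d_u.$$
Inequalities (8) and (9) of Anonymous (2026), applied to the run rescaled to step size $h$, give
$$h\lambda_{t+1}\langle m^t,\sigma^*\rangle\le P_t-P_{t+1}+h^2\big(\|m^t-m^*\|^2+\|m^{t-1}-m^*\|^2\big).$$
Their derivation uses only the update rule, $\langle m^t,\tilde\theta^t\rangle=0$ and $m^*\le0$. It is therefore valid on every sample path.

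By (F2) and the variance hypothesis, $\mathbb E\|m^t-m^*\|^2\le C(\mathbb Ee_t^2+s_t)$ for $t\ge1$. Write $E=\mathbb E\sum_{t\le T}e_t^2$ and $S=\sum_{t\le T}s_t$. Taking expectations, summing with the weights $\zeta_I$ and using (F1) gives
$$h\lambda_\infty\mu E\le C+Ch^2(E+S),$$
with $C$ independent of $h$. Choose $h=c/\sqrt{1+S}$ with $c$ small. □

## B More than half prediction: proof of Theorem 3

Both games have two actions per player and a uniform reference. In them, the perturbation only multiplies all value differences by $1-2\gamma$. After rescaling $\theta$ and the noise, we may take $\gamma=0$. A learner that plays $(\frac{1+z}2,\frac{1-z}2)$ and observes $G=\hat v_2-\hat v_1$ has regret vector
$$m=\tfrac G2\,(z-1,\ z+1). \tag{19}$$

### B.1 Noise

**Setting.** Let $A=\frac12\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. Write $z_t$ and $y_t$ for the coordinates of players 0 and 1. Their exact value differences are $z_t+y_t$ and $y_t-z_t$, and the equilibrium is $z=y=0$. Fix an integer $K\ge2$, to be chosen from $p$. Add an independent uniform sign $\pm1$, called a *kick*, to the difference observed

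- by player 1 in every round divisible by $4K$;
- by player 0 in every round in which its own $\|\tilde\theta^t\|_1$ is at most $K$.

This feedback is bounded and unbiased. Suppose, for a contradiction, that $z_t,y_t\to0$ for some realization.

**Late rounds have no truncation.** A late kick creates a positive regret, and player 0 is kicked whenever its vector is zero. By Lemma 1(ii), both players therefore have $\tilde\theta^t\ne0$ eventually. Their strategies are eventually fully mixed, so by Lemma 1(i) neither $\tilde\theta^t$ nor $\theta^t$ is truncated. Thus $\tilde\theta^{t+1}-\tilde\theta^t=(1+p)m^t-pm^{t-1}$. With $\rho_t=\|\tilde\theta^t\|_1$, formula (19) gives $\rho_{t+1}-\rho_t\to0$ and
$$\rho_{t+1}(z_{t+1}-z_t)=-(1+p)(1+z_t^2)G_t+p(1+z_tz_{t-1})G_{t-1}. \tag{20}$$
The same holds for player 1, with $y$ in place of $z$.

At a late kick, the right side of (20) has absolute value at least $1-o(1)$. Since $z_{t+1}-z_t\to0$, player 0 is kicked only finitely often. From now on $G_t$ refers to player 0. For large $t$ we have $G_t=z_t+y_t$ and $\rho_t>K$, and so
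$$|z_{t+1}-z_t|\le(4|G_t|+2|G_{t-1}|)/K. \tag{21}$$

**Player 1 supplies a slowly varying signal.** For $s$ divisible by $4K$, let $B_s=[s-2K,s+2K)$ and $E_s=\sum_{t\in B_s}G_t^2$. Let $h_s$ be the reciprocal of player 1's $\|\tilde\theta^s\|_1$. By (20) for player 1, $h_s\to0$. By Lemma 1(iii), $h_s^2\ge c/s$, so $\sum_sh_s^2=\infty$.

Again by (20), the increments of $y$ in rounds $s$ and $s+1$ are $\mp(1+p+o(1))h_s$ and $\pm(p+o(1))h_s$. Its other increments in $B_s$ are $o(h_s)$. For large $s$ and $1\le i\le K$, therefore,
$$\sum_{t\in B_s}(y_{t+1}-y_t)^2\le6h_s^2,\qquad |y_{s+1+i}-y_{s-i}|\ge h_s/2. \tag{22}$$
Substitute $y=G-z$ in the second inequality and average over $i$. By (21) and Cauchy–Schwarz,
$$\frac{h_s}2\le\frac1K\sum_{t\in B_s}|G_t|+\sum_{t=s-K}^{s+K}|z_{t+1}-z_t|\le\frac7K\sum_{t\in B_s}|G_t|\le14\sqrt{E_s/K}.$$
Hence $H_T=\sum_{t<T}G_t^2\to\infty$. Together with (21) and (22), this also gives an absolute constant $C_0$ such that, at block boundaries $T$,
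$$\sum_{t<T}(G_{t+1}-G_t)^2\le\frac{C_0}KH_T+O(1). \tag{23}$$

**The signal exhausts player 0's norm.** For large $t$, (19) gives
$$2(n_{t+1}^2-n_t^2)=2\|m^t\|^2-4p\langle m^t,m^{t-1}\rangle=G_t^2-2pG_tG_{t-1}+o(G_t^2+G_{t-1}^2).$$
Sum over $t$, using $-2G_tG_{t-1}=(G_t-G_{t-1})^2-G_t^2-G_{t-1}^2$ and (23). At block boundaries,
$$2n_T^2\le\big(1-2p+C_0/K+o(1)\big)H_T+O(1).$$
For $K>C_0/(2p-1)$ the right side tends to $-\infty$, a contradiction. This proves (a). □

### B.2 Delay

Let $A=0$, so that the exact value difference of player 0 is $G=z$. Start player 0 from $\theta^1=(0,1)$ and $m^0=0$, and give player 1 exact feedback.

Divide time into phases. A phase starts in a round $s$ in which $\theta^s$ has exactly one nonzero coordinate, so that $\sigma^s$ is pure. Player 0 receives $v^s$ throughout the phase. The phase ends with the update that sets that coordinate to zero. It suffices to show that the phases have bounded length: the delays are then bounded, and a pure strategy recurs forever although the equilibrium is uniform.

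By symmetry, let $\theta^s=(0,b)$. During the phase $m^t=(\sigma_2^t,-\sigma_1^t)$, so $\frac12\le\|m^t\|^2\le1$. The difference $\theta_1^t-\theta_2^t$ grows by one in every round except the last. Since $n_t=O(\sqrt t)$, the phase ends, at a vector $(b',0)$ with $b'\ge1$. Its length is at most $b+b'+1$. Its length is at least $b$, because $\theta_2^t$ falls by at most one per round.

By Lemma 1(iii), every round increases $n_t^2$ by at most $3$. Consider a round other than the first and the last of its phase. The prediction is not truncated in such a round, since otherwise $\theta_2^t\le1$ and $m_2^t=-1$, which would end the phase. Hence
$$n_{t+1}^2-n_t^2=\|m^t\|^2-2p\langle m^t,m^{t-1}\rangle\le-\frac{2p-1}2+2\|\sigma^t-\sigma^{t-1}\|.$$
Put $\delta=(2p-1)/4$. By Lemma 1(v), there is $N$ depending only on $p$ such that the right side is at most $-\delta$ whenever $n_t\ge N$. Distinguishing whether $n_t<N$ in one of these rounds gives
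$$b'^2\le\max\{N^2+6,\ b^2+6-\delta(b-2)\}.$$
The second expression is at most $b^2$ once $b\ge2+6/\delta$. So the norms at the starts of the phases are bounded, and hence so are the phase lengths. This proves (b). □
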